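# The Greedy Strategy is Inadmissible in the One-Armed Bandit Problem with Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that observes covariates learns even when it only exploits, so deliberate exploration may not repay its cost. In the one-armed bandit problem with a Gaussian covariate, ϵ-greedy is known always to lose to the greedy strategy, while ϵ-first wins only if it suits the unknown parameters. This report asks whether one fixed strategy can beat the greedy strategy whatever those parameters are. We prove that interval estimation with a bonus of a quarter of a standard error does so, for every length of play $T\ge2$. A strategy based on the F-test does the same in every dimension $p$, for $T\ge p+2$, with all variances unknown. In one dimension, the largest fraction of total regret that an on-line tuning of ϵ can be guaranteed to save is found exactly, and is about 16.9%. No strategy of any kind can guarantee more than about 19.1%. In contrast, the greedy strategy is admissible when the covariate takes finitely many non-zero values.

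## Contents

1. Introduction
2. Background
3. The Value of an Explorative Pull
4. Strategies that Dominate the Greedy Strategy
5. The Size of the Improvement
6. Conclusions and Future Work

Bibliography; Appendices I–III

# Chapter 1: Introduction

Consider a doctor choosing between a standard drug and a new one, whose benefit depends on a measurement taken from each patient. If she always prescribes the drug that currently looks better, she still learns about the new one, because patients differ. Before she agrees to experiment any further, she may ask for a guarantee that her patients will be better off on average, whatever the truth about the new drug and whenever the trial is stopped.

In statistical terms, she is asking for a strategy that *dominates* the greedy strategy. A dominating strategy has at least the same expected cumulative reward for all parameter values, and more for some. A strategy that can be dominated is called *inadmissible*.

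The question is suggested by [Sykulski, 2009], which analyses a one-armed bandit with a centred Gaussian covariate exactly. There, ϵ-greedy is proved to be worse than the greedy strategy at every time and for all parameters. The ϵ-first strategy can be better, but its best tuning depends on the coefficient that the agent is trying to learn. Neither strategy gives the doctor her guarantee, and we have not found the existence of such a guarantee discussed in the literature.

We show that it can be given. The agent should explore when its data can hardly distinguish the two arms. If "hardly" means a test statistic smaller than $\tau$, then the benefit of exploration is of order $\tau$ and its cost is of order $\tau^2$. The difficulty is to make this comparison hold for all signal strengths and all lengths of play at once. This is not automatic, since for finitely-valued covariates no dominating strategy exists.

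Chapter 2 reviews earlier work, and Chapter 3 finds the value of an explorative pull. Chapter 4 contains the dominance theorems. Chapter 5 bounds the possible improvement from both sides, and Chapter 6 concludes.

# Chapter 2: Background

We first review guarantees for the greedy strategy, and then the methods that have been proposed for improving on it.

## 2.1 The Greedy Strategy with Covariates

The **one-armed bandit problem with covariates** originates in [Woodroofe, 1979]. That paper and [Sarkar, 1991] proved the myopic strategy asymptotically optimal in Bayesian formulations. Minimax rates were found in [Goldenshluger and Zeevi, 2009].

More recently, the **greedy strategy** has been shown to have good regret rates in linear problems with sufficiently diverse covariates [Kannan et al., 2018; Bastani et al., 2021]. In [Raghavan et al., 2023] a batched version is shown to "almost dominate", matching the Bayesian regret of any strategy up to polylogarithmic factors. In [Singhvi et al., 2026] greedy selection is proved Bayes optimal to first order in a high-dimensional Gaussian model. These comparisons hold up to factors or in a limit, so they leave exact dominance undecided.

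## 2.2 Exploration and Dominance

**On-line tuning** of ϵ was proposed as future work in [Sykulski, 2009], and pursued through simulation in [Sykulski et al., 2010]. **Interval estimation** [Kaelbling, 1993] instead adds a multiple of the standard error to each estimated reward. Multiples too small to give valid confidence sets are studied in [Ben Yahmed et al., 2026], which proves sublinear regret on curved action sets.

The best known example of **inadmissibility** is that of [Stein, 1956]. Closest in spirit to our question is [Imbens et al., 2025], which asks whether completely randomised trials are admissible for best-arm identification, as judged by large-deviation exponents.

## 2.3 Summary

Existing theory shows that little is lost by acting greedily when covariates are diverse. We compare exact finite-time rewards, and show that part of this loss can be recovered for all parameter values simultaneously.

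# Chapter 3: The Value of an Explorative Pull

This chapter defines the problem and reduces the comparison with the greedy strategy to a calculation with independent observations.

## 3.1 The Framework

At times $t=0,\dots,T$ the agent observes $x_t\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma$ positive definite. It then pulls one arm and receives the corresponding reward
$$r_A(t)=\alpha\cdot x_t+\eta_t\qquad\text{or}\qquad r_B(t)=\beta\cdot x_t+\omega_t .$$
Covariates and noise terms are independent, the noise is centred and Gaussian, and $\eta_t$ has variance $\sigma^2>0$. Only $\alpha$ of the two coefficients is unknown, and we assume $\theta=\alpha-\beta\neq0$. Every strategy pulls arm A at times $0,\dots,p-1$. For $p=1$ this is the model of [Sykulski, 2009, Chapter 4].

A pull of arm A gives the observation $(x_t,y_t)$, where $y_t=\theta\cdot x_t+\eta_t$. Let $\hat\theta_k$ be the least squares estimate from the first $k$ such observations. The greedy strategy pulls arm A when $\hat\theta_k\cdot x_t>0$. The *gain* $G(T)$ of a strategy is its expected cumulative reward minus that of the greedy strategy.

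Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\phi_0=\phi(0)$, and $\|\theta\|^2=\theta^\top\Sigma\theta$. Define
$$c=\frac{\|\theta\|}{\sigma},\qquad q=\frac1{\sqrt{1+c^2}},\qquad \rho=cq,\qquad \Delta=\phi_0\|\theta\|,\qquad s_k=\frac{\hat\theta_k^\top\Sigma\theta}{\|\hat\theta_k\|\,\|\theta\|}.$$
Given the past, a greedy step has expected reward $\Delta s_k$. Pulling arm A regardless of $x_t$ has expected reward $0$. An agent who knew $\theta$ would earn $\Delta$.

A *switching strategy* is specified by events $\mathcal E_k$, $k\ge p$. The event $\mathcal E_k$ depends on the first $k$ observations, and is unchanged if any one of them is multiplied by $-1$. When it holds $k$ observations, the agent pulls arm A if $\mathcal E_k$ has occurred, and is greedy otherwise.

Let $(X_j,Y_j)$, $j\geq1$, be independent copies of $(x_0,y_0)$, and let $\xi_t\in\{0,1\}$ be independent fair coins. Compute $s_k$ and $\mathcal E_k$ from these copies. Set $K_p=p$, and let $K_{t+1}=K_t+1$ on $\mathcal E_{K_t}$ and $K_{t+1}=K_t+\xi_t$ otherwise. The next lemma uses the symmetry argument of [Sykulski, 2009].

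**Lemma 3.1** *The expected reward of a switching strategy at time $t\ge p$ is $\Delta\,\mathrm E[s_{K_t}\mathbf 1(\mathcal E_{K_t}^c)]$.*

**Proof** The estimates and events depend on each observation only through the pair $\{\pm(x_t,y_t)\}$. Given the past and this pair, its two members are equally likely, and a greedy step accepts exactly one of them. Acceptance is therefore a fair coin, independent of the pair and the past. So the list of accepted pairs is the same Markov chain in the bandit problem as in the construction above. □

## 3.2 The Benefit and Cost of Exploration

Let
$$L=p+\xi_p+\dots+\xi_{T-1},\qquad L_t=K_t+\xi_t+\dots+\xi_{T-1}.$$
Thus $L$ is the number of observations that the greedy strategy holds at time $T$. Note that $L_t\ge L$ and $K_t\le t$.

**Lemma 3.2** *For a switching strategy,*
$$G(T)=\Delta\sum_{t=p}^T\mathrm E\big[\mathbf 1(\mathcal E_{K_t})\,(s_{L_t}-2s_{K_t})\big].$$

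**Proof** We use the performance difference argument of [Kakade and Langford, 2002]. Fix all the $(X_j,Y_j)$, and let $B_j\sim\mathrm{Bin}(j,\frac12)$. Starting from $k$ observations, $m$ greedy steps earn $\Delta V_m(k)$, where $V_m(k)=\sum_{j=0}^{m-1}\mathrm E\,s_{k+B_j}$. Conditioning on the first coin gives $2V_m(k)=2s_k+V_{m-1}(k)+V_{m-1}(k+1)$. Exploring at the first step therefore changes the value by
$$V_{m-1}(k+1)-V_m(k)=V_m(k)-V_{m-1}(k)-2s_k=\mathrm E\,s_{k+B_{m-1}}-2s_k .$$
Now change the greedy strategy into the switching strategy one time step at a time, for $t=p,\dots,T$, taking $m=T-t+1$. □

An explorative pull thus pays if the accuracy $s_k$ is expected to more than double by the end of the game. To use this, we need to know how accuracy grows after conditioning on the decision to explore.

Let $\mathcal F_k$ be generated by $(Y_1,\dots,Y_k)$ and the column space of the $k\times p$ design matrix. These σ-fields increase with $k$. Let $g(j,r)$ be the expected sign of $\sum_{i\le j}u_iv_i$, for independent standard normal pairs $(u_i,v_i)$ with correlation $r$, and put $g(0,r)=0$. If $\chi_j$ has the chi distribution with $j$ degrees of freedom, then for $0\le r<1$,
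$$g(j,r)=\mathrm E\Big[2\Phi\Big(\frac{r\chi_j}{\sqrt{1-r^2}}\Big)-1\Big]\ \ge\ C_0\min(1,r\sqrt j).\tag{3.1}$$
The constant $C_0>0$ is absolute, because $\Pr(\chi_j\ge\sqrt j/2)$ is bounded away from zero. The following lemma is proved in Appendix I.

**Lemma 3.3** *If $p\le k\le l$ and $\mathcal A\in\mathcal F_k$, then*

1. $0\le\mathrm E[\mathbf 1_{\mathcal A}s_k]\le\mathrm E[\mathbf 1_{\mathcal A}s_l]$;
2. $\mathrm E[\mathbf 1_{\mathcal A}s_l]\ge\mathrm E\big[\mathbf 1_{\mathcal A}|s_k|\,g(l-k,\rho|s_k|)\big]$.

**Proposition 3.4** *Suppose that $\mathcal E_k\in\mathcal F_k$ for all $k$, and let $d_k=\mathrm E[\mathbf 1(\mathcal E_k)s_k]$. Then*
$$\frac{G(T)}\Delta\ge\mathrm E\sum_{k=p}^{L-1}\mathbf 1(\mathcal E_k)s_L\;-\;\sum_{k=p}^T\big(1+\Pr(L>k)\big)d_k .\tag{3.2}$$

**Proof** Fix the coins, and split the sum in Lemma 3.2 over the events $\mathcal A_{k,t}=\mathcal E_k\cap\{K_t=k\}\in\mathcal F_k$. For each $k$ these events are disjoint in $t$. On each of them, $L_t$ is a constant no smaller than $\max(k,L)$.

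If $k<L$, their union is $\mathcal E_k$, since $K_T\ge L$. By part 1 of Lemma 3.3, they contribute at least $\mathrm E[\mathbf 1(\mathcal E_k)s_L]-2d_k$. If $L\le k\le T$, the same part shows that they contribute at least $-\sum_t\mathrm E[\mathbf 1(\mathcal A_{k,t})s_k]\ge-d_k$. Averaging over the coins gives (3.2). □

## 3.3 Summary

The first term of (3.2) measures the benefit of exploration and the second its cost. Both involve only independent observations.

# Chapter 4: Strategies that Dominate the Greedy Strategy

We begin with $p=1$ and known $\sigma$, where the constants are explicit. We then remove both restrictions, and finally vary the distribution of the covariate.

## 4.1 The Interval Estimation Strategy

Let $p=1$, $S_k=\sum_{j\le k}X_j^2$ and $z_k=\hat\theta_k\sqrt{S_k}/\sigma$. Interval estimation with bonus $\tau$ pulls arm A when
$$\hat\theta_kx_t+\tau\sigma|x_t|/\sqrt{S_k}>0 .$$
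This is the switching strategy with $\mathcal E_k=\{|z_k|<\tau\}$. We have $\mathcal E_k\in\mathcal F_k$, because $\sigma|z_k|$ is the length of the projection of the response vector onto the column space.

By symmetry we may take $\theta>0$. Then $s_k=\operatorname{sign}z_k$, and $z_k$ has density
$$f_k(z)=\mathrm E\,\phi(z-c\chi_k)=q^k\phi(z)\,\mathrm E\,e^{\rho z\chi_k}.\tag{4.1}$$
The second form follows by rescaling the variable in the chi density by $q$. Put
$$\mu_k=\mathrm E\chi_k,\qquad w_k=\rho q^k\mu_k,\qquad W(n)=\sum_{k=1}^nw_k .$$

**Theorem 4.1** *Let $0<\tau\le\frac14$. For all $T\ge2$, all $\alpha\ne\beta$ and all variances, interval estimation has strictly greater expected cumulative reward than the greedy strategy. Specifically,*
$$G(T)\ \ge\ \Delta\phi_0\big[4\Phi(\tau)-2-(3+\pi)\tau^2\big]\,\mathrm E\,W(L-1)\ >\ 0 .$$

**Proof** We bound both terms of (3.2) by multiples of $W$. This takes three lemmas, whose proofs are in Appendix II. Write $g(j)=g(j,\rho)$.

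**Lemma 4.2** *For $l\ge1$, $\ \sum_{k=1}^{l-1}q^kg(l-k)\ge2\phi_0W(l-1)$.*

**Lemma 4.3** *For $n\ge0$, $\ \sum_{k=1}^nd_k\le\tau^2\phi_0W(n)$.*

**Lemma 4.4** *For $T\ge2$, $\ W(T)\le(2+\pi)\,\mathrm E\,W(L-1)$.*

From (4.1) and $\cosh\ge1$ we have $\Pr(\mathcal E_k)\ge q^k(2\Phi(\tau)-1)$. Since $|s_k|=1$, Lemma 3.3 gives $\mathrm E[\mathbf 1(\mathcal E_k)s_l]\ge\Pr(\mathcal E_k)g(l-k)$. By Lemma 4.2, the benefit in (3.2) is therefore at least
$$\phi_0\,(4\Phi(\tau)-2)\,\mathrm E\,W(L-1).$$
By Lemmas 4.3 and 4.4, the cost is at most
$$\tau^2\phi_0\big(W(T)+\mathrm E\,W(L-1)\big)\le(3+\pi)\tau^2\phi_0\,\mathrm E\,W(L-1).$$
The bracket in the theorem is concave for $\tau\geq0$ and vanishes at $0$. At $\tau=\frac14$ it exceeds $0.394-0.384>0$, so it is positive on $(0,\frac14]$. Finally, $\mathrm E\,W(L-1)>0$ for $T\ge2$. □

The strategy uses neither $T$ nor the variance of the covariate. A positive lower bound on $\sigma$ is enough, since underestimating $\sigma$ only reduces $\tau$. Under any prior symmetric in $\theta$, the greedy strategy is the Bayesian myopic rule. One strategy therefore improves on that rule under all such priors at once.

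## 4.2 The F-test Strategy

Now let $p$ be arbitrary, with $\Sigma$ and $\sigma$ unknown. Given $k>p$ observations, let $Y$ be the response vector, $PY$ its projection onto the column space, and $R_k=|PY|/|Y|$. When $\theta=0$, $R_k^2$ has the $\mathrm{Beta}(\frac p2,\frac{k-p}2)$ distribution. Let $r_k$ be the $\delta$-quantile of $R_k$ in that case.

The *F-test strategy* is the switching strategy with $\mathcal E_p=\emptyset$ and $\mathcal E_k=\{R_k<r_k\}\in\mathcal F_k$. In words, it explores when the usual F-test of $\alpha=\beta$ has a p-value above $1-\delta$.

**Theorem 4.5** *For each $p\geq1$ there is $\delta_p>0$, depending only on $p$, with the following property. If $0<\delta\le\delta_p$, then the F-test strategy has $G(T)>0$ for all $T\ge p+2$, all $\alpha\neq\beta$, all $\Sigma$ and all $\sigma$.*

**Proof** Put $\tau=\sup_{k>p}\sqrt k\,r_k$. When $\theta=0$, the probability $\Pr(\sqrt kR_k<u)$ is positive for every $u>0$, and converges to $\Pr(\chi_p<u)>0$. Hence $\tau\to0$ as $\delta\to0$, and we may assume $\tau\le\frac14$.

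After a linear change of coordinates and units, $\Sigma=I$, $\sigma=1$ and $\theta=(c,0,\dots,0)$. Divide the first column of the design by $q$, and call the resulting column $\tilde X$. This does not alter $R_k$. The rescaled data have density $q^k\exp(\rho\tilde X\cdot Y)$ with respect to the law $\Pr_0$ under which all entries are independent standard normals.

If $\tilde\theta$ is the estimate from the rescaled data, then $\hat\theta_k=(\tilde\theta_1/q,\tilde\theta_2,\dots,\tilde\theta_p)$. Hence $s_k^2\ge\tilde\theta_1^2/|\tilde\theta|^2$. Also, replacing $Y$ by $-Y$ preserves $\mathcal E_k$ and reverses the sign of $s_k$.

*The benefit.* Rotating the covariates preserves $\Pr_0$ and $R_k$, and rotates $\tilde\theta$. Therefore
$$\mathrm E[\mathbf 1(\mathcal E_k)s_k^2]=q^k\,\mathrm E_0[\mathbf 1(\mathcal E_k)s_k^2\cosh(\rho\tilde X\cdot Y)]\ge\delta q^k/p .$$
By Lemma 3.3 and (3.1), for $l>k>p$,
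$$\mathrm E[\mathbf 1(\mathcal E_k)s_l]\ge(C_0/p)\,\delta q^k\min(1,\rho\sqrt{l-k}).\tag{4.2}$$

*The cost.* Under $\Pr_0$, the variable $\Gamma=(|\tilde X|^2+|Y|^2)/2$ is $\mathrm{Gamma}(k,1)$ and independent of $R_k$. On $\mathcal E_k$ we have $\rho|\tilde X\cdot Y|\le\rho|\tilde X||Y|R_k\le a\Gamma$, where $a=\rho\tau/\sqrt k$. Using $\sinh u\le ue^u$ and $(1-a)^{-1}\le e^{2a}$,
$$d_k=q^k\,\mathrm E_0[\mathbf 1(\mathcal E_k)s_k\sinh(\rho\tilde X\cdot Y)]\le\delta q^k\,ak(1-a)^{-k-1}\le\delta q^k\tau\rho\sqrt k\,e^{\rho\sqrt k}.\tag{4.3}$$

*The comparison.* Let $N=T-p\ge2$ and $n=\min(N,\rho^{-2})\ge1$, and write $k=p+i$. With probability at least $\frac14$ we have $L-p\ge\max(2,N/2)$. There are at least $n/8$ integers $i$ with $1\le i\le\max(1,n/4)$. On that event each satisfies $L-k\ge n/4$, and each has $q^{i-1}\ge1-(i-1)\rho^2\ge\frac34$. By (4.2), the benefit in (3.2) is at least $C_1\delta q^{p+1}\rho n^{3/2}$.

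For the cost, use $q^{i-1}\le e^{-\rho^2(i-1)/2}$ and $\rho\sqrt k\le\sqrt p+1+\rho^2i/4$ in (4.3). The cost is then at most
$$C_2\,\tau\delta q^{p+1}\rho\sum_{i=1}^N\sqrt i\,e^{-\rho^2i/4}\le C_3\,\tau\delta q^{p+1}\rho n^{3/2}.$$
The positive constants $C_1,C_2,C_3$ depend only on $p$. Choose $\delta_p$ so that $\tau<C_1/C_3$. □

## 4.3 Other Covariate Distributions

We return to $p=1$, with $\sigma=1$, and let the covariate have another known distribution. Subscript $0$ refers to $\theta=0$. Relative to that case, the likelihood ratio of the data is $\exp(\theta U-\theta^2S/2)$, where $U=\sum xy$ and $S=\sum x^2$ are sums over the observations of arm A.

**Theorem 4.6**

1. *If the covariate has a symmetric density and a finite mean, then some switching strategy has $G(T)>0$ for all $T\ge2$ and all $\theta\ne0$.*
2. *Suppose that the covariate takes finitely many values, all non-zero, and fix $T$. Then any strategy with $G(T)\ge0$ for all $\theta$ agrees almost surely with the greedy strategy up to time $T$.*

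**Proof of part 1** Lemmas 3.1 and 3.2 remain valid with $\Delta=|\theta|\,\mathrm E|x_0|/2$ and $s_k=\operatorname{sign}(\theta\hat\theta_k)$. Choose $u_0>0$ at which the distribution function of $X_1^2$ has a finite positive derivative, and put $D=X_1^2-u_0$. Then $\Pr(0<D<h)$ lies between two positive multiples of $h$, for $0<h\le1$. For $0<\tau\le(u_0+1)^{-1/2}$, define
$$\mathcal E_1=\{0<D<1,\ |Y_1|<\tau\sqrt D\},\qquad\mathcal E_k=\emptyset\quad(k\ge2).$$

Take $\theta>0$. Let $\zeta\in[-1,1]$ be a function of the first $l$ observations that is odd in the response vector. Then
$$\mathrm E[\mathbf 1(\mathcal E_1)\zeta]=\mathrm E_0\big[\mathbf 1(\mathcal E_1)\,\zeta\sinh(\theta U)\,e^{-\theta^2S/2}\big],$$
which is greatest for $\zeta=s_l$. Comparing with $\zeta=0$ gives $d_1\ge0$. For $l\geq2$, compare with $\zeta=\operatorname{sign}(X_2Y_2)$. As $\Pr(L\ge2)\ge\frac12$, Lemma 3.2 yields
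$$G(T)/\Delta\ge\tfrac12\Pr(\mathcal E_1)\,\mathrm Es_1-2d_1 .$$

Let $h=\min(1,\theta^{-2})$. With implied constants depending only on the covariate distribution, $\mathrm Es_1=\mathrm E[2\Phi(\theta|X_1|)-1]\gtrsim\theta\sqrt h$. Integrating the likelihood ratio over $Y_1$ gives
$$e^{\theta^2u_0/2}\Pr(\mathcal E_1)\gtrsim\tau\,\mathrm E\big[\sqrt D\,e^{-\theta^2D/2};\,0<D<1\big]\gtrsim\tau h^{3/2},$$
$$e^{\theta^2u_0/2}\,d_1\lesssim\tau^2\theta\,\mathrm E\big[D\,e^{\theta\sqrt D-\theta^2D/2};\,0<D<1\big]\lesssim\tau^2\theta h^2 .$$
For the first expectation, restrict to $\gamma h\le D<h$ with $\gamma$ a small constant. For the second, split at the points $2^jh$, $j\ge0$. The ratio of cost to benefit is thus $O(\tau)$, uniformly in $\theta$ and $T$, so a small $\tau$ suffices.

**Proof of part 2** Run the greedy strategy, and let $\nu$ be the first time at which its rival, given the same history, would act differently. Write $U_t,S_t$ for the sums before time $t$. All values of $\theta$ have the same null events up to time $T$, so suppose that $\Pr_0(\nu\le T)>0$.

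Let $S_*$ be the least value that $S_\nu$ takes with positive probability on $\{\nu\le T\}$. Since $U_\nu\ne0$ almost surely, there is $u>0$ for which $\mathcal A=\{\nu\le T,\,S_\nu=S_*,\,U_\nu>u\}$ has positive probability, or the same holds with $U_\nu<-u$. We treat the first case using $\theta>0$; the second uses $\theta<0$.

On $\mathcal A$ the rival pulls the wrong arm at time $\nu$, and $\Pr(\mathcal A)\ge\Pr_0(\mathcal A)e^{\theta u-\theta^2S_*/2}$. The greedy strategy errs at a time $t\ge\nu$ only if $U_t\le0$, and $\Pr(\nu\le t,\,U_t\le0)\le e^{-\theta^2S_*/2}$. The strategies agree before $\nu$, so
$$G(T)\le\theta e^{-\theta^2S_*/2}\big(T\max|x|-e^{\theta u}\,{\Pr}_0(\mathcal A)\min|x|\big),$$
where $x$ ranges over the covariate values. This is negative for large $\theta$. □

## 4.4 Summary

The greedy strategy is inadmissible for centred Gaussian covariates in every dimension, and for all symmetric densities with a finite mean in one dimension. Rounding a 1-dimensional covariate to finitely many non-zero values, however finely, makes it admissible.

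# Chapter 5: The Size of the Improvement

We now ask how much can be saved uniformly over the parameters. Throughout, $p=1$, the covariate is Gaussian and $\sigma$ is known. If $r(t)$ is the reward at time $t$, the *total regret* is $\mathrm{Reg}=\sum_{t\ge1}(\Delta-\mathrm E\,r(t))$. This omits the compulsory first pull.

## 5.1 A Guaranteed Saving

Let
$$\psi(z)=\int_0^\infty v\,\phi(v-z)\,dv=\phi(z)+z\Phi(z).$$
Then $\psi(z)-\psi(-z)=z$, and $\psi(u)/u$ decreases for $u>0$. Summing the chi densities (see Appendix II) gives, for $h\geq0$,
$$\sum_{k\ge1}\mathrm E\,h(c\chi_k)=\frac2c\int_0^\infty h(v)\,\psi(v/c)\,dv .\tag{5.1}$$

Let $\mathrm{Reg}_\tau$ be the total regret of interval estimation, so that $\mathrm{Reg}_0$ is that of the greedy strategy. On $\mathcal E_k$ the agent spends one step with $k$ observations, at a regret of $\Delta$. Otherwise it spends two steps on average, each at a regret of $\Delta(1-s_k)$. Each $k$ therefore poses a classification problem with a reject option [Chow, 1970], in which an error costs four times as much as a rejection. By (4.1) and (5.1),
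$$\mathrm{Reg}_\tau=\frac{2\Delta}c\int_0^\infty h_\tau(v)\,\psi(v/c)\,dv,\qquad h_\tau(v)=\Phi(\tau-v)+3\Phi(-\tau-v).\tag{5.2}$$
In particular $\mathrm{Reg}_0/\Delta\to0$ as $c\to\infty$. One extra forced pull costs $\Delta$, so no ϵ-first strategy dominates the greedy strategy.

Let $\kappa(\tau)=\frac12+\Phi(-\tau)$, and let $\tau^*\approx0.436$ be the unique root of $\tau=2\psi(-\tau)$.

**Theorem 5.1** *For $0<\tau\le\tau^*$ and all parameter values, $\mathrm{Reg}_\tau\le\kappa(\tau)\,\mathrm{Reg}_0$.*

Here $\kappa(\frac14)\approx0.901$ and $\kappa(\tau^*)\approx0.831$.

**Proof** We have $\int_0^\infty v\,\Phi(z-v)\,dv=\int_{-\infty}^z\psi=\frac12(\Phi(z)+z\psi(z))$. It follows that
$$\int_0^\infty v\,h_\tau(v)\,dv=\int_{-\tau}^\tau\psi+4\int_{-\infty}^{-\tau}\psi=\kappa(\tau)+\frac\tau2\big(\tau-2\psi(-\tau)\big).\tag{5.3}$$
Put $H=h_\tau-\kappa(\tau)h_0$. Then $H(0)=H(\infty)=0$, and $\int_0^\infty vH(v)\,dv\le0$ by (5.3). Moreover,
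$$H'(v)/\phi(v)=4\kappa(\tau)-e^{-\tau^2/2}\big(e^{\tau v}+3e^{-\tau v}\big).$$
This function is strictly concave and tends to $-\infty$. It is negative at $0$, since $1-\kappa(\tau)\ge\tau\phi(\tau)>\tau^2/2>1-e^{-\tau^2/2}$. So $H$ falls, rises and falls again. Hence it is negative up to some $v_0>0$ and positive afterwards. As $\psi(v/c)/v$ decreases,
$$\int_0^\infty H(v)\psi(v/c)\,dv\le\frac{\psi(v_0/c)}{v_0}\int_0^\infty vH(v)\,dv\le0 .$$
The theorem now follows from (5.2). □

## 5.2 The Limit to Any Saving

An *on-line ϵ-greedy strategy* pulls arm A with probability $\epsilon_t$ and is otherwise greedy. Here $\epsilon_t$ may be any function of the history before $x_t$ is seen. This class contains ϵ-greedy, ϵ-first and all switching strategies.

Strategies outside the class can also choose at which covariate values to explore. To treat them, define $\lambda(z)>0$, for $z\ge0$, and $\kappa_*$ by
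$$\lambda(z)\Big(\tfrac12+\Phi\big(-z/\lambda(z)\big)\Big)=2\phi_0\psi(-z),\qquad\kappa_*=\frac1{\phi_0}\int_0^\infty\lambda(z)\,dz .\tag{5.4}$$
The left side of the first equation increases with $\lambda(z)$, so the root is unique and continuous in $z$. Numerical integration gives $\kappa_*\approx0.809$.

**Theorem 5.2** *Let both variances be known and equal to one. Suppose that a strategy satisfies $\mathrm{Reg}\le\kappa\,\mathrm{Reg}_0$ for all $\theta\ne0$. Then $\kappa\ge\kappa_*$. If it is an on-line ϵ-greedy strategy, then $\kappa\ge\kappa(\tau^*)$.*

**Proof** Let $U_t,S_t$ be the sums before time $t$, and put $Z_t=U_t/\sqrt{S_t}$. Let $a_t(x)$ be the probability of pulling arm A, given the history and $x_t=x$. Set
$$b_t=\int x\,a_t(x)\phi(x)\,dx,\qquad i_t=\int x^2a_t(x)\phi(x)\,dx .$$
Thus $\theta b_t$ is the expected reward of the step, and $i_t$ is the expected increase in $S_t$. The following lemma turns a bound on cost per unit of information into a bound on $\kappa$. It is proved in Appendix III.

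**Lemma 5.3** *Let $\Lambda\ge0$ be continuous on $[0,\infty)$, and suppose that at every step*
$$\psi(Z_t)(\phi_0-b_t)+\psi(-Z_t)(\phi_0+b_t)\ge\Lambda(|Z_t|)\,i_t .\tag{5.5}$$
*Then $\kappa\ge\phi_0^{-1}\int_0^\infty\Lambda$.*

By symmetry it is enough to check (5.5) when $Z_t=z\ge0$. With $\Lambda=\lambda$, the left side minus the right side is
$$\phi_0\big(z+2\psi(-z)\big)-\int(zx+\lambda x^2)\,a_t(x)\phi(x)\,dx .$$
The integral is largest when $a_t$ is the indicator of $x\notin[-z/\lambda,0]$, and then equals $z\phi_0+\lambda(\frac12+\Phi(-z/\lambda))$. By (5.4) the difference is non-negative, so $\kappa\ge\kappa_*$.

For an on-line ϵ-greedy strategy, $(b_t,i_t)$ is a convex combination of $(0,1)$ and $(\phi_0,\frac12)$. So (5.5) holds with
$$\Lambda(z)=\phi_0\min\{\psi(z)+\psi(-z),\ 4\psi(-z)\}.$$
The first entry is the smaller exactly when $z<\tau^*$. By (5.3), $\phi_0^{-1}\int_0^\infty\Lambda=\kappa(\tau^*)$. □

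## 5.3 Summary

Among all on-line tunings of ϵ, the best guaranteed ratio to the regret of the greedy strategy is exactly $\frac12+\Phi(-\tau^*)$, and interval estimation attains it. Using the current covariate as well could lower this ratio by at most about $0.023$.

# Chapter 6: Conclusions and Future Work

## 6.1 Conclusions

Exploration can be made to pay without knowledge of the parameters. In the same model in which random exploration always loses to the greedy strategy, a small confidence bonus always wins once $T\ge2$. The bonus $\tau=\frac14$ also saves at least 9.8% of the total regret. The bonus $\tau^*$ saves about 16.9%, which is the most that tuning ϵ can guarantee. Dominance persists in every dimension and with unknown variances, but fails for finitely-valued covariates.

## 6.2 Future Work

We have located the best ratio over all strategies only within $[\kappa_*,\kappa(\tau^*)]$. We have not determined for which finite $T$ the bonus $\tau^*$ dominates the greedy strategy, nor the largest possible $\delta_p$. It is also open whether some admissible strategy dominates the greedy strategy at all lengths of play.

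# Appendix I

**Proof of Lemma 3.3:** Take $\Sigma=I$, $\sigma=1$ and $\theta=(c,0,\dots,0)$. Let $\mathbf X$ be the $l\times p$ design matrix, $\mathbf x$ its first column and $\mathcal C$ its column space. For a unit vector $w\in\mathcal C$, let $a$ solve $\mathbf Xa=w$, and put $s(w)=a_1/|a|$. Then $s_l=s(w^*)$, where $w^*=PY/|PY|$. We claim that every $\mathcal F_l$-measurable unit vector $w\in\mathcal C$ satisfies
$$\mathrm E[s(w)\mid\mathcal F_l]\le\mathrm E[s_l\mid\mathcal F_l].\tag{A-1}$$

Put $u=\mathbf x/|\mathbf x|$. We first show that $\mathrm E[s(w)\mid\mathbf x,Y,\mathcal C]=h(u\cdot w)$, where $h$ is non-decreasing and depends on the conditioning only through $|\mathbf x|$. For $p=1$ this holds because $s(w)=u\cdot w$.

For $p\ge2$, write the remaining columns as $ub^\top+\mathbf H$, where the columns of $\mathbf H$ are orthogonal to $u$. The vector $b$ is standard normal and independent of $(\mathbf x,Y,\mathbf H)$. The space $\mathcal C$ is determined by $u$ and $\mathbf H$, and $\mathbf H$ maps $\mathbb R^{p-1}$ bijectively onto $\mathcal C\cap u^\perp$. Write $w=u\cos\vartheta+w'\sin\vartheta$, with $w'$ a unit vector in $\mathcal C\cap u^\perp$. Almost surely $0<\vartheta<\pi$. With $a=(a_1,a')$, the equation $\mathbf Xa=w$ gives $a'=\sin\vartheta\,\mathbf H^{-1}w'$ and
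$$\frac{a_1}{|a'|}=\frac1{|\mathbf x|}\left(\frac{\cot\vartheta}{|\mathbf H^{-1}w'|}-\frac{b\cdot a'}{|a'|}\right).$$
Given $(\mathbf x,Y,\mathcal C)$, the last term is standard normal and independent of $\mathbf H$. By orthogonal invariance, the conditional law of $|\mathbf H^{-1}w'|$ does not depend on $(\mathbf x,Y,\mathcal C)$ or on $w'$. Since $s(w)$ increases with $a_1/|a'|$, the function $h$ exists as stated.

Given $(|\mathbf x|,Y,\mathcal C)$, the vector $u$ has density proportional to $e^{\gamma u\cdot w^*}$ on the unit sphere of $\mathcal C$, where $\gamma=c|\mathbf x||PY|$. Applying the reflection that exchanges $w$ and $w^*$,
$$2\!\int\!\big(h(u\cdot w^*)-h(u\cdot w)\big)e^{\gamma u\cdot w^*}du=\!\int\!\big(h(u\cdot w^*)-h(u\cdot w)\big)\big(e^{\gamma u\cdot w^*}-e^{\gamma u\cdot w}\big)du\ge0 .$$
This proves (A-1).

Taking $w=-w^*$ shows that $\mathrm E[s_l\mid\mathcal F_l]\ge0$, for every $l\geq p$. Next, $\mathbf X\hat\theta_k$ is the unique vector of $\mathcal C$ whose first $k$ coordinates are the fitted values from the first $k$ observations. It is therefore $\mathcal F_l$-measurable, and taking $w$ in its direction gives part 1.

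For part 2, with $l>k$, take $w$ in the direction of $\zeta\mathbf X\hat\theta_k$, where $\zeta=\operatorname{sign}\sum_{j=k+1}^lY_j(\mathbf X\hat\theta_k)_j$. Then $s(w)=\zeta s_k$. Given the first $k$ observations, the pairs $(X_j\cdot\hat\theta_k,Y_j)$, $j>k$, are independent centred normal pairs with correlation $\rho s_k$. So $\zeta s_k$ has conditional mean $|s_k|\,g(l-k,\rho|s_k|)$. □

# Appendix II

We use Chebyshev's association inequality in the following form. Multiplying the weights of an average by a positive decreasing factor raises the average of a decreasing function, and lowers that of an increasing one.

**Derivation of (5.1):** The density of $\chi_{2j+2}$ is $e^{-u^2/2}u^{2j+1}/(2^jj!)$, and these sum over $j\geq0$ to $u$. The density of $\chi_{2j+1}$ is $2\phi(u)u^{2j}/(2j-1)!!$. Since $\Phi(u)-\frac12=\phi(u)\sum_{j\ge0}u^{2j+1}/(2j+1)!!$, these sum to $2\phi(u)+u(2\Phi(u)-1)$. The total is $2\psi(u)$, and we substitute $v=cu$.

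**Proof of Lemma 4.2:** The formula of [Craig, 1991] states that, for $x\ge0$,
$$\Phi(-x)=\frac1\pi\int_0^\infty e^{-x^2(1+v^2)/2}\,\frac{dv}{1+v^2}.$$
Apply it to $g(j)=1-2\,\mathrm E\,\Phi(-c\chi_j)$, and put $y=\rho v$ and $u=(1+y^2)^{-1/2}$. For $j\ge0$ this gives
$$g(j)=1-\frac{2\rho}\pi\int_0^\infty\frac{(qu)^j}{\rho^2+y^2}\,dy .$$
As $\rho^2+y^2=(1-q^2u^2)/u^2$,
$$\frac{g(j)-g(j-1)}{\rho q^{j-1}}=\frac2\pi\int_0^\infty\frac{u^{j+1}}{1+qu}\,dy .$$
The right side decreases in $q$, so it is at least its limit as $c\to0$. By (3.1) that limit is $2\phi_0(\mu_j-\mu_{j-1})$, where $\mu_0=0$. If $A_l$ denotes the sum in the lemma, then
$$A_{n+1}-A_n=\sum_{j=1}^nq^{n+1-j}\big(g(j)-g(j-1)\big)\ge2\phi_0\rho q^n\mu_n=2\phi_0w_n .$$
Sum this over $n=1,\dots,l-1$. □

**Proof of Lemma 4.3:** Fix $z>0$, and let $e_k=f_k(z)-f_k(-z)$. The size-biased version of $\chi_k$ is $\chi_{k+1}$, so (4.1) gives
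$$\frac{e_k}{w_k}=2\phi(z)\,\mathrm E\,\frac{\sinh(\rho z\chi_{k+1})}{\rho\chi_{k+1}} .$$
This increases with $k$. The ratio $\sum_{k\le n}e_k/W(n)$ is therefore at most its limit as $n\to\infty$.

Differentiating (4.1) at $0$ gives $\phi_0w_k=\mathrm E[c\chi_k\,\phi(c\chi_k)]$. Hence, by (5.1),
$$\frac{\sum_{k\ge1}e_k}{\phi_0W(\infty)}=\frac{\int_0^\infty(\phi(v-z)-\phi(v+z))\,\psi(v/c)\,dv}{\int_0^\infty v\,\phi(v)\,\psi(v/c)\,dv}.$$
This is the average of the increasing function $2e^{-z^2/2}\sinh(zv)/v$ under the weight $v^2\phi(v)\cdot\psi(v/c)/v$. Removing the decreasing factor $\psi(v/c)/v$ raises the average to $2(\psi(z)-\psi(-z))=2z$. So $\sum_{k\le n}e_k\le2z\phi_0W(n)$. Integrating over $0<z<\tau$ proves the lemma. □

**Proof of Lemma 4.4:** Let $B=L-1\sim\mathrm{Bin}(T-1,\frac12)$. For $T=2$ we have $\mathrm EW(B)=w_1/2$ and $w_2/w_1\le\mu_2/\mu_1=\pi/2$, which gives the claim.

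For $T\ge3$, the ratio $\mathrm EW(B)/W(T)$ is the average of the decreasing sequence $\Pr(B\ge k)$, $1\le k\le T$, with weights $w_k$. Since $\mu_k\mu_{k+1}=k$, the factor $w_k/k=\rho q^k/\mu_{k+1}$ decreases. The ratio is therefore at least the average with weights $k$, which is
$$\frac{\mathrm E[B(B+1)]}{T(T+1)}=\frac{(T-1)(T+2)}{4T(T+1)}\ge\frac5{24}>\frac1{2+\pi}.\qquad\square$$

# Appendix III

**Proof of Lemma 5.3:** We follow the standard method of integrating the regret over the parameter. For $0<\gamma<1$, let $J=\int_{\gamma<|\theta|<1}\mathrm{Reg}\,d\theta$. As $c\to0$, $c\psi(v/c)$ decreases to $v$. So (5.2) and (5.3) give $\mathrm{Reg}_0\sim2\phi_0/|\theta|$ as $\theta\to0$. Thus $J$ is finite, and
$$J\le(4\phi_0\kappa+o(1))\log(1/\gamma)\qquad\text{as }\gamma\to0.\tag{A-2}$$
The conditional regret of step $t$ is $|\theta|\phi_0-\theta b_t$. Changing measure to $\theta=0$ gives $J=\mathrm E_0\sum_{t\ge1}J_t$, where
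$$J_t=\int_\gamma^1\theta e^{-\theta^2S_t/2}\big[e^{\theta U_t}(\phi_0-b_t)+e^{-\theta U_t}(\phi_0+b_t)\big]\,d\theta\ge0 .$$

*The information diverges.* Let $j_t=\int\min(x^2,1)\,a_t(x)\phi(x)\,dx$. By Cauchy–Schwarz, $|b_t|\le\sqrt{2j_t}$. If $j_t\le\frac1{60}$, then $|b_t|<\phi_0/2$, and the bracket in $J_t$ is at least $\phi_0$. On the event that $S_t$ stays bounded, the conditional Borel–Cantelli lemma gives $\sum j_t<\infty$ almost surely. Then $J_t$ is eventually bounded away from zero, and $\sum J_t=\infty$. Since $J<\infty$, we conclude that $S_t\to\infty$ almost surely under $\Pr_0$.

*The cost of a step.* Fix $\delta>0$ and a Lipschitz function $\ell$ of compact support with $0\le\ell(z)\le\Lambda(|z|)/\phi(z)$. Take $M\ge4$ and $N=1/(M\gamma^2)$, with $\gamma$ small enough that $N>M$. Call step $t$ *good* if $M\le S_t\le N$.

On a good step, substituting $v=\theta\sqrt{S_t}$ in $J_t$ gives a range of integration containing $[M^{-1/2},M^{1/2}]$. Also $\int_0^\infty ve^{-v^2/2\pm vz}\,dv=\psi(\pm z)/\phi(z)$, and these integrals converge uniformly on the support of $\ell$. By (5.5), if $M$ is large enough, every good step satisfies
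$$\ell(Z_t)\,i_t/S_t\le(1+\delta)J_t .\tag{A-3}$$
A good step with $j_t\le\frac1{60}$ has $J_t\ge C_4/S_t$, for an absolute constant $C_4>0$. So every good step also satisfies
$$S_t^{-3/2}\le\frac{J_t}{C_4\sqrt M}+60\,j_tS_t^{-3/2}.\tag{A-4}$$
The last term has bounded expected sum, because
$$\mathrm E_0\sum_{\text{good}}j_tS_t^{-3/2}=\mathrm E_0\sum_{\text{good}}\min(S_{t+1}-S_t,1)\,S_t^{-3/2}\le2^{3/2}\int_1^\infty s^{-3/2}\,ds .$$

*Summing the steps.* Under $\Pr_0$, generate the responses from a standard Brownian motion $B$, independent of the covariates and of the agent's randomisation. At each pull set $x_ty_t=B(S_{t+1})-B(S_t)$, so that $U_t=B(S_t)$. Let $Q(s)=\ell(B(s)/\sqrt s)/s$.

For $s\ge S_t\ge1$, the map $(u,s)\mapsto\ell(u/\sqrt s)/s$ has Lipschitz constant $O(S_t^{-3/2})$. The covariate has a finite fourth moment, so on a good step
$$\mathrm E_0\Big[\int_{S_t}^{S_{t+1}}Q(s)\,ds\ \Big|\ \text{history}\Big]\le\frac{\ell(Z_t)\,i_t}{S_t}+C_\ell S_t^{-3/2},$$
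where $C_\ell$ depends only on $\ell$.

Let $S'$ be the first value of $S_t$ that is at least $M$. Since $S_t\to\infty$, the intervals $[S_t,S_{t+1}]$ of the good steps cover $(\min(S',N),N)$. Fix $M$ so large that (A-3) holds and $C_\ell/(C_4\sqrt M)\le\delta$. Summing over the good steps and using (A-3) and (A-4),
$$\mathrm E_0\int_{\min(S',N)}^NQ(s)\,ds\le(1+2\delta)J+O(1).$$

Now let $\gamma\to0$. We have $\mathrm E_0Q(s)=s^{-1}\int\ell\phi$ and $0\le Q(s)\le s^{-1}\sup\ell$. As $S'$ is finite and does not depend on $\gamma$, dominated convergence gives $\mathrm E_0\log\min(S',N)=o(\log N)$. The left side is therefore $(\int\ell\phi+o(1))\log N$, where $\log N\sim2\log(1/\gamma)$. With (A-2) this yields
$$2\int\ell\phi\le4\phi_0\kappa\,(1+2\delta).$$
Finally, let $\delta\to0$ and let $\ell(z)\phi(z)$ increase to $\Lambda(|z|)$. □
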